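# Admissibility of Stein's estimator of the mean of a scale mixture of multivariate normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a known variance mixture of $p$-variate normal distributions, $p\ge3$, is estimated under sum of squared errors loss. The mixing variable $V$ is assumed to have finite mean. We ask whether Stein's estimator $(1-a/(b+\|X\|^2))X$, $a,b>0$, which is never admissible in the normal case, can be exactly Bayes and admissible. When the mixing density has monotone likelihood ratio as a scale family, some estimator of this form is admissible if and only if $P(V\le v)\ge e^{-C/v}$ for some $C$ and all small $v$. It can then also be taken minimax and, for $p\ge5$, proper Bayes. For generalized inverse Gaussian mixing densities of index at most $p/2-1$, we find all the admissible pairs $(a,b)$. In particular, under the Student $t$ distribution with $\nu>2$ degrees of freedom, the estimator is admissible if and only if $a\ge(p-2)\nu/(\nu-2)$ and $b\ge a+\nu$. It is proper Bayes if and only if, in addition, $a>p\nu/(\nu-2)$.

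*AMS subject classification:* primary 62C15; 62C10; 62C20

*Keywords:* Admissibility; Bayes estimators; Minimax estimators; Variance mixture of multivariate normal distributions; Completely monotone functions

## 1. Introduction

This paper concerns the estimation of $\theta$ from $X=\theta+\sqrt V Z$ under sum of squared errors loss. Here $Z\sim N_p(0,I)$ with $p\ge3$, and $V>0$ is independent of $Z$, with known distribution $G$ and finite mean. In the normal case, Stein [18] improved on $X$ by means of
$$\delta_{a,b}(X)=\Big(1-\frac a{b+\|X\|^2}\Big)X,\qquad a,b>0. \tag{1.1}$$
James and Stein [11] and Brown [3] carried the improvement over to non-normal distributions.

Under normality, no estimator (1.1) is admissible. It would have to be generalized Bayes [4], with marginal density proportional to $(b+\|x\|^2)^{-a/2}$ when $V=1$, and this function has no entire extension. See Strawderman and Cohen [20] on which estimators are generalized Bayes in the normal case, and Fourdrinier et al. [8] on recovering the prior by integral transforms.

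For variance mixtures, Bayes minimax estimators were studied by Strawderman [19], Maruyama [12] and Fourdrinier et al. [6]. Fourdrinier and Strawderman [7] and Maruyama and Takemura [15] treated more general spherical distributions, and [15] proves admissibility when more than three moments exist. These papers start from a prior and arrive at a ratio of integrals. A rational Bayes estimator is known in the different problem where the scale is unknown and a residual sum of squares is observed [13,14].

The aim in [6] is to find priors whose estimator $(1-r(\|X\|^2)/\|X\|^2)X$ satisfies the conditions of [19]: $r(w)$ is non-decreasing and suitably bounded, and $r(w)/w$ is non-increasing. For the Student $t$ distribution, the method of [6] yields no proper prior with these properties. Now (1.1) corresponds to $r(w)=aw/(b+w)$, perhaps the simplest function with both monotonicity properties. This suggests reversing the question. *For which mixing distributions is Stein's estimator itself Bayes, and admissible?* We have not found this question in the literature.

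The answer depends on the mass of $G$ near zero.

- For every $G$, admissibility of (1.1) requires $G(v)\ge e^{-C/v}$ for some $C$ and all small $v$ (Theorem 3.1).
- For generalized inverse Gaussian densities of index at most $p/2-1$, two linear inequalities in $(a,b)$ are necessary and sufficient for admissibility (Theorem 3.2). This class contains every Student $t$ distribution with finite variance.
- In the monotone likelihood ratio class of [6], the condition on $G$ is also sufficient for some estimator (1.1) to be admissible and minimax (Theorem 3.3).

For instance, under the Student $t$ distribution with $\nu\ge4$ degrees of freedom,
$$\Big(1-\frac{2(p-2)}{2(p-2)+\nu+\|X\|^2}\Big)X \tag{1.2}$$
is admissible and minimax for every $p\ge3$. It becomes inadmissible if the constant $\nu$ in the denominator is lowered by any amount.

Section 2 reduces the problem to a differential equation for the Fourier transform of the prior. The main theorems are in Section 3, and Section 4 applies them to inverse gamma, gamma and other mixtures. Section 5 lists what remains open. The longer proofs are collected in the Appendix.

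## 2. General equation for the prior

Let $\phi_v$ be the $N_p(0,vI)$ density and $f=\int\phi_v\,dG(v)$. Throughout,
$$\sigma^2=E[V]<\infty,\qquad k=a/\sigma^2,\qquad \langle x\rangle=(1+\|x\|^2)^{1/2},$$
and $C,c$ denote positive constants. The estimator $X$ is minimax with constant risk $p\sigma^2$. We write $\delta_{a,b}(x)=x+\gamma(x)$. Since $\gamma$ is bounded, so is the risk of $\delta_{a,b}$.

For $0\le l<p$,
$$\sup_{v>0}E\big[\langle\theta+\sqrt vZ\rangle^{-l}\big]\le C\langle\theta\rangle^{-l}. \tag{2.1}$$
Indeed, for $\|\theta\|\ge1$ the bound is clear on the region $\|x\|\ge\|\theta\|/2$, and $\phi_v(x-\theta)\le C\|\theta\|^{-p}$ on its complement.

Call a nonzero measure $\pi$ a *moderate prior of order $l$* if $0\le l<p$ and $\int\langle\theta\rangle^{-l}d\pi<\infty$. Put $m=f*\pi$ and $M=\int v\,(\phi_v*\pi)\,dG(v)$. By (2.1) and $\|z\|\phi_v(z)\le C\sqrt v\,\phi_{2v}(z)$, the functions $m$, $M$ and $\int\|x-\theta\|f(x-\theta)\,d\pi(\theta)$ are integrable against $\langle x\rangle^{-l}$. As in [6], the (generalized) Bayes estimator is $\delta_\pi(x)=x+\nabla M(x)/m(x)$. Thus $\delta_\pi=\delta_{a,b}$ almost everywhere if and only if
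$$\Xi:=(b+\|x\|^2)\nabla M+a\,x\,m=0. \tag{2.2}$$
This property is preserved when $\pi$ is averaged over rotations.

For $u>0$ and $j\ge0$, set
$$L_j(u)=E\big[V^je^{-u^2V/2}\big],\qquad \omega_j=-\frac{L_j'}{L_j}=\frac{uL_{j+1}}{L_j}.$$
Then
$$\omega_j'=\omega_j\Big(\frac1u+\omega_j-\omega_{j+1}\Big),\qquad \omega_j\le\omega_{j+1}, \tag{2.3}$$
the inequality being Schwarz's. Hence $\omega_0(u)/u$ is non-increasing, and it tends to $\sigma^2$ as $u\to0$. Our basic equation is
$$H''=AH'+BH\quad\text{on }(0,\infty), \tag{2.4}$$
where
$$A=2\omega_1+\frac a{\omega_0}-\frac{p+1}u,\qquad B=b-a+\omega_1\Big(\frac{p+2}u-\omega_2\Big).$$

**Lemma 2.1.** *Let $\pi$ be a spherically symmetric moderate prior, with distributional Fourier transform $\hat\pi$.*

*(a) If $\delta_\pi=\delta_{a,b}$, then $\hat\pi(\xi)=H(\|\xi\|)$ away from the origin, where $H$ is a nonzero real solution of (2.4).*

*(b) If $\hat\pi$ is a locally integrable function $H(\|\xi\|)$ on $\mathbb R^p$, where $H$ is a positive non-increasing solution of (2.4), then $\delta_\pi=\delta_{a,b}$.*

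**Proof.** Away from the origin, $\hat m=L_0\hat\pi$ and $\hat M=L_1\hat\pi$, so that
$$\hat\Xi=i\big\{(b-\Delta)(\xi L_1\hat\pi)+a\nabla(L_0\hat\pi)\big\}. \tag{2.5}$$
The $j$th component of $\hat\Xi=0$ is an elliptic equation where $\xi_j\ne0$. So in case (a), $\hat\pi$ is smooth away from the origin. For $\hat\pi=H(\|\xi\|)$ and $K=L_1H$, the vanishing of (2.5) reads
$$K''+\frac{p+1}uK'-\frac au(L_0H)'=bK. \tag{2.6}$$
By (2.3), this is (2.4). If $H$ were zero, $\pi$ would have a polynomial density and would not be moderate. This proves (a).

In case (b), (2.5) holds on all of $\mathbb R^p$ and $\hat\Xi$ is supported at the origin. For a test function $\zeta$, (2.5) applied to $\zeta(\xi/t)$ is
$$O\Big(t^{-1}\int_{\|\xi\|\le Ct}H(\|\xi\|)\,d\xi\Big)=o(1/t)\qquad(t\to0).$$
So $\hat\Xi$ contains no derivative of the Dirac mass, and $\Xi$ is constant. Being odd, it is zero. □

**Lemma 2.2.** *If $(1-r(\|x\|^2)/\|x\|^2)x$, with $r$ bounded, is the Bayes estimator for a probability prior, then $E[r(\|X\|^2)]=p\sigma^2$ under the marginal distribution. In particular, $\delta_{a,b}$ can be proper Bayes only if $k>p$.*

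**Proof.** Let $\eta(x)=xe^{-\|x\|^2/R^2}$. The Bayes estimator $\delta$ satisfies $E[(\delta(X)-\theta)\cdot\eta(X)]=0$. By Stein's identity, this says $E[V\operatorname{div}\eta(X)]=E[r(\|X\|^2)e^{-\|X\|^2/R^2}]$. Let $R\to\infty$. □

We also need two minimaxity conditions. The first is a special case of Strawderman's theorem [19], which is Theorem 2.1(b) of [6]. The second is a version of the classical argument of [18,11].

**Theorem 2.1.** *The estimator $\delta_{a,b}$ is minimax if either (a) $a\le2(p-2)/E[V^{-1}]$, or (b) $a<2(p-2)\sigma^2$ and $b$ is large enough.*

**Proof of (b).** Let $q(v)=E[(b+\|\theta+\sqrt vZ\|^2)^{-1}]$. We have $-\operatorname{div}\gamma\ge a(p-2)/(b+\|x\|^2)$ and $\|\gamma\|^2\le a^2/(b+\|x\|^2)$. So the gain in risk over $X$ is at least $aE[(2(p-2)V-a)q(V)]$.

Jensen's inequality gives $q(v)\ge q(0)/(1+pv/b)$. Since $\frac12\Delta(b+\|x\|^2)^{-1}\le b^{-1}(b+\|x\|^2)^{-1}$, we have $q(v)\le e^{v/b}q(0)$. Rescaling (2.1) gives $q(v)\le Cq(0)$, with $C\ge1$ free of $b$ and $\theta$. The gain is therefore at least
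$$a\,q(0)\Big\{2(p-2)E\Big[\frac V{1+pV/b}\Big]-aE\big[\min(C,e^{V/b})\big]\Big\}.$$
The expression in braces is free of $\theta$ and tends to $2(p-2)\sigma^2-a$ as $b\to\infty$. □

## 3. Admissible Stein estimators

The decisive condition on the mixing distribution is
$$G(v)\ge e^{-C/v}\quad\text{for some }C\text{ and all small }v>0. \tag{3.1}$$
It is equivalent to each of the following: (i) $L_0(u)\ge e^{-Cu}$ for some $C$ and all large $u$; (ii) $\omega_0$ is bounded.

Indeed, (3.1) implies (i) because $L_0(u)\ge e^{-u/2}G(1/u)$. Next, (i) implies (ii) because $-\log L_0(u)=\int_0^u\omega_0\ge u\,\omega_0(u)/2$. Finally, if $\omega_0\le C$, then $e^{-Cu}\le L_0(u)\le G(v)+e^{-u^2v/2}$, and the choice $u=4C/v$ gives (3.1).

We put
$$\chi_G=\liminf_{u\to\infty}\omega_0(u)^2 .$$

Our first lemma produces a prior from admissibility, by a separation argument in the spirit of Stein [17]. The second extracts the consequences of the positivity of this prior.

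**Lemma 3.1.** *Let $2\le l<p$ and $l\ne p-k$. If $\delta_{a,b}$ is admissible, it is the Bayes estimator for a moderate prior of order $l$.*

**Lemma 3.2.** *If $\delta_{a,b}$ is the Bayes estimator for a moderate prior of order $l$, then (3.1) holds, $b\ge a+\chi_G$, and $k\ge p-l$.*

Both are proved in the Appendix. Taking $l=2$ when $k\ne p-2$, and any $l\in(2,p)$ otherwise, we obtain the following result.

**Theorem 3.1.** *Let $G$ be any distribution on $(0,\infty)$ with finite mean. If $\delta_{a,b}$ is admissible, then (3.1) holds, $a\ge(p-2)E[V]$ and $b\ge a+\chi_G$.*

For the converse results we assume, as in [6], that $G$ has a density $g$ with monotone likelihood ratio as a scale family. This means that $x\mapsto g(e^x)$ is log-concave. It has two consequences.

First, an integrable log-concave function decays exponentially. Applied to $e^{2x}g(e^x)$, this gives
$$E[V^{1+\epsilon}]<\infty\quad\text{for some }\epsilon\in(0,1/2]. \tag{3.2}$$

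Second, $u\omega_j(u)$ is the mean of the density proportional to $x^je^{-x/2}g(x/u^2)$, which is stochastically non-decreasing in $u$. With (2.3), this shows that
$$u\omega_j\text{ is non-decreasing},\qquad 0\le\omega_{j+1}-\omega_j\le2/u. \tag{3.3}$$

The next two lemmas, also proved in the Appendix, supply the candidate prior and the admissibility of its estimator.

**Lemma 3.3.** *Assume (3.2), and assume that $B>0$ on $(0,\infty)$.*

*(a) Equation (2.4) has a solution with $H>0$ and $H'<0$. If $k>p$, then $H(0+)<\infty$. If $k\le p$, then $-H'(u)\sim cu^{k-p-1}$ as $u\to0$.*

*(b) Suppose that $H(\|\xi\|)=\int\hat\Pi_\tau(\xi)\,\varrho(d\tau)$ for $\xi\neq0$, where $\varrho$ is a measure and the $\Pi_\tau$ are spherically symmetric probability measures with $\hat\Pi_\tau\ge0$. Then $\pi=\int\Pi_\tau\,\varrho(d\tau)$ is moderate and $\delta_\pi=\delta_{a,b}$. If $k>p$, then $\pi$ is finite.*

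**Lemma 3.4.** *Assume (3.2), and let $\delta_{a,b}=\delta_\pi$ with $\pi$ moderate. Then $\delta_{a,b}$ is admissible if $\pi$ is finite. It is also admissible if $p-2\le k\le p$ and, outside some ball, $\pi$ has a density lying between $c\|\theta\|^{-k}$ and $C\|\theta\|^{-k}$.*

It remains to represent $H$ as in Lemma 3.3(b). We begin with the generalized inverse Gaussian densities
$$g(v)\propto v^{\lambda-1}\exp\{-(\chi/v+\psi v)/2\},\qquad\chi,\psi\ge0, \tag{3.4}$$
where $\lambda>0$ if $\chi=0$, and $\lambda<-1$ if $\psi=0$. They have finite mean and monotone likelihood ratio. They include the gamma and inverse gamma densities, which are the two basic examples of [6].

**Theorem 3.2.** *Let $g$ be given by (3.4) with $\lambda\le p/2-1$.*

*(a) The estimator $\delta_{a,b}$ is the Bayes estimator for a moderate prior if and only if $b\ge a+\chi$. The prior can then be taken to be a variance mixture of normals, possibly with an atom at the origin.*

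*(b) It is admissible if and only if $b\ge a+\chi$ and $a\ge(p-2)E[V]$.*

*(c) It is proper Bayes if and only if $b\ge a+\chi$ and $a>pE[V]$.*

**Proof.** Integrating the derivative of $v^{j+1}g(v)e^{-u^2v/2}$ gives $(u^2+\psi)L_{j+1}=2(\lambda+j)L_j+\chi L_{j-1}$ for $j\ge1$. With $\mu_j=\omega_j/u$, this becomes
$$\omega_{j-1}\omega_j=\chi+2(\lambda+j)\mu_{j-1}-\psi\mu_{j-1}\mu_j. \tag{3.5}$$
As $u\to\infty$, $\mu_0=L_1/L_0$ tends to the left endpoint of the support of $G$, which is $0$. By (3.3) and (3.5) with $j=1$, we get $\omega_0^2\to\chi$. Thus $\chi_G=\chi$. All the necessity statements now follow from Lemma 3.2, Theorem 3.1 and Lemma 2.2.

Assume that $b\ge a+\chi$. By (3.5) with $j=2$,
$$B=(b-a-\chi)+(p-2-2\lambda)\mu_1+\psi\mu_1\mu_2>0. \tag{3.6}$$
Let $H$ be given by Lemma 3.3. In the variable $s=u^2/2$, the function $\mathcal H(s)=H(u)$ satisfies
$$2s\mathcal H''=(\Phi-p-2)\mathcal H'+B\mathcal H,\qquad \Phi=4s\mu_1+a/\mu_0. \tag{3.7}$$

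Generalized inverse Gaussian laws, including the boundary cases, are generalized gamma convolutions [9]. That is, minus the logarithmic derivative of their Laplace transform is a Stieltjes function $d_0+\int(s+t)^{-1}U(dt)$, with $d_0\ge0$ and $U$ a positive measure. Applied to $g$ and to $vg(v)/\sigma^2$, this shows that $\mu_0$ and $\mu_1$ are Stieltjes functions of $s$.

The reciprocal of a nonzero Stieltjes function is a Bernstein function [16, Theorem 7.3], and so is its product with $s$. Hence $d\Phi/ds$ is completely monotone. Since $\mu_1\mu_2=\mu_1^2-d\mu_1/ds$, (3.6) shows that $B$ is completely monotone as well.

We deduce that $\mathcal H$ is completely monotone, by an induction of the kind found in [10, Chapter XIV]. Put $\mathcal H_j=(-1)^j\mathcal H^{(j)}$, and suppose that $\mathcal H_0,\dots,\mathcal H_j\ge0$ for some $j\ge1$. Differentiating (3.7) $j$ times gives
$$-2s\mathcal H_{j+1}'+(\Phi-p-2-2j)\mathcal H_{j+1}=\sum_{i=1}^j\binom ji(-1)^{i-1}\Phi^{(i)}\mathcal H_{j+1-i}+\sum_{i=0}^j\binom ji(-1)^iB^{(i)}\mathcal H_{j-i}\ge0.$$
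So the product of $\mathcal H_{j+1}$ with a positive integrating factor is non-increasing. If $\mathcal H_{j+1}$ were negative at one point, it would remain negative. Then $\mathcal H_j$ would eventually be positive and increasing, and $\mathcal H_{j-1}$ would tend to $-\infty$. This is impossible, so $\mathcal H_{j+1}\ge0$.

By Bernstein's theorem, $\mathcal H(s)=\int_{[0,\infty)}e^{-st}h(dt)$ for a measure $h$. Lemma 3.3(b), with $\Pi_t=N_p(0,tI)$, gives (a) and (c).

If $k\le p$, then $-\mathcal H'(s)\sim cs^{(k-p)/2-1}$ as $s\to0$. Karamata's Tauberian theorem [2, Theorem 1.7.1] gives
$$\int_{[0,t]}\tau\,h(d\tau)\sim c\,t^{1+(p-k)/2}\qquad(t\to\infty).$$
Integrate $t^{-1}\phi_t(\theta)$ by parts against this function and rescale $t$ by $\|\theta\|^2$. The prior density $\int\phi_t(\theta)\,h(dt)$ is then seen to be asymptotic to $c\|\theta\|^{-k}$. Lemma 3.4 completes the proof of (b). □

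For a general mixing density, the coefficients in (3.7) need not be completely monotone. However, finitely many derivatives of $H$ in the variable $u$ can be controlled when $b$ is large, and this is enough.

**Lemma 3.5.** *Assume that $g$ has monotone likelihood ratio as a scale family and that (3.1) holds. Let $\epsilon$ be as in (3.2), let $k<p+\epsilon$, and let $n$ be a positive integer. Then, for all large $b$, we have $B>0$, and the solution in Lemma 3.3 satisfies $H(\infty)=0$ and $(-1)^jH^{(j)}>0$ for $0\le j\le n+1$.*

The proof is in the Appendix.

**Theorem 3.3.** *Assume that $g$ has finite mean and monotone likelihood ratio as a scale family. Then some estimator $\delta_{a,b}$ is admissible if and only if (3.1) holds.*

*More precisely, assume (3.1), let $\epsilon$ be as in (3.2), and fix $a$ with $p-2\le a/E[V]<p+\epsilon$. For all large $b$, the estimator $\delta_{a,b}$ is (generalized) Bayes and admissible. It is proper Bayes if $a>pE[V]$, and minimax if $a<2(p-2)E[V]$. Hence it can be taken admissible and minimax for every $p\ge3$, and proper Bayes and minimax for every $p\ge5$.*

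**Proof.** Necessity is Theorem 3.1. For sufficiency, apply Lemma 3.5 with $n=p+2$. Taylor's formula for multiply monotone functions [21] gives
$$H(u)=\int_0^\infty(1-u/\tau)_+^{p+1}\varrho(\tau)\,d\tau,\qquad \varrho(\tau)=\frac{\tau^{n-1}(-1)^nH^{(n)}(\tau)}{(n-1)!}>0.$$
In particular, $\int_1^\infty\varrho<\infty$.

By Askey's theorem [1], $(1-\|\xi\|)_+^\alpha$ is a characteristic function on $\mathbb R^p$ whenever $\alpha\ge(p+1)/2$. Let $\mathcal A(\|\theta\|)$ be the corresponding density for $\alpha=p+1$. It is continuous and positive at $0$. It is also $O(\|\theta\|^{-p})$, because the derivatives of order $p$ of its characteristic function are integrable.

By Lemma 3.3(b), $\delta_{a,b}$ is the Bayes estimator for the prior density
$$\int_0^\infty\tau^p\mathcal A(\tau\|\theta\|)\varrho(\tau)\,d\tau, \tag{3.8}$$
which is integrable if $k>p$.

Suppose that $k\le p$. Repeated use of the monotone density theorem [2, Section 1.7.3] in Lemma 3.3(a) gives $\varrho(\tau)\sim c\tau^{k-p-1}$ as $\tau\to0$. The range $\tau\le1$ in (3.8) is therefore comparable to
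$$\|\theta\|^{-k}\int_0^{\|\theta\|}t^{k-1}\mathcal A(t)\,dt,$$
and this integral has a finite positive limit. The range $\tau>1$ contributes $O(\|\theta\|^{-p})$.

Thus Lemma 3.4 gives admissibility in both cases. Minimaxity follows from Theorem 2.1(b). □

## 4. Examples

**Example 4.1. Inverse gamma.** The Student $t$ distribution with $\nu>2$ degrees of freedom corresponds to $\lambda=-\nu/2$, $\chi=\nu$ and $\psi=0$. Here $E[V]=\nu/(\nu-2)$ and $E[V^{-1}]=1$.

(1) *Admissibility.* By Theorem 3.2, $\delta_{a,b}$ is admissible if and only if
$$a\ge\frac{(p-2)\nu}{\nu-2}\quad\text{and}\quad b\ge a+\nu .$$
It is proper Bayes if and only if, in addition, $a>p\nu/(\nu-2)$. The lower bound on $b$ tends to infinity with $\nu$, in agreement with the normal case.

(2) *Minimaxity.* By Theorem 2.1(a), the estimator (1.2) is admissible and minimax when $\nu\ge4$. For every $\nu>2$, the choice $a=(p-2)\nu/(\nu-2)$ with $b$ large gives an admissible minimax estimator.

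(3) *Strawderman's conditions.* A proper Bayes estimator with $r(w)$ non-decreasing, $r(w)/w$ non-increasing and $0\le r\le2(p-2)$ exists if and only if
$$(p-4)\nu>4(p-2). \tag{4.1}$$
This settles the case that the method of [6, Example 4.1] does not reach.

Indeed, (4.1) says that $2(p-2)>pE[V]$, and then (1.2) is such an estimator. Conversely, Lemma 2.2 requires $2(p-2)\ge pE[V]$. Equality would force $r\equiv2(p-2)$. The resulting James–Stein estimator has bounded risk and is dominated by its positive part, so it is not proper Bayes.

(4) *An explicit prior.* By (3.5) and (3.6),
$$A=\Big(2+\frac a\nu\Big)\omega_1-\frac{p+1-k}u,\qquad B=b-a-\nu+(p+\nu-2)\frac{\omega_1}u .$$
If $\nu<p+2$, $k=p+2-\nu$ and $b=a+\nu$, then $H=u^{2-\nu}$ solves (2.4), and the prior is $\|\theta\|^{-k}$. For $\nu=4$, this identifies (1.2) as the Bayes estimator for the harmonic prior. That identity can also be checked from the formula for the harmonic prior in [15]. The boundary $b=a+\nu$ has the same shape as the unknown-scale estimators of [13], with $\nu$ in place of the residual sum of squares.

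**Comment (Scale of the prior).** A lower bound on $b$ is in effect a condition on the scale of the prior. Some such condition is unavoidable for proper Bayes minimaxity. Replace a proper mixing density $h(t)$ of the prior by $h(t/\tau)/\tau$, and let $\tau\to0$. By dominated convergence in formula (2.11) of [6], the Bayes estimator tends to $0$ at every $x\neq0$. By Fatou's lemma, its risk at $\theta$ has lower limit at least $\|\theta\|^2$, so it is not minimax for small $\tau$.

The hypotheses of [6, Theorem 3.1] are invariant under this rescaling. That theorem therefore cannot hold as stated for proper priors. The gap is in the proof of Lemma 3.1 of [6], where the monotonicity in the variable $\lambda$ used in the FKG inequality requires $h'\ge0$. No result of Section 3 of [6] is used here.

**Example 4.2. Gamma.** Let $\chi=0$, so that $E[V]=2\lambda/\psi$.

(1) *The case $\lambda\le p/2-1$.* The estimator $\delta_{a,b}$ is admissible if and only if $(p-2)E[V]\le a\le b$. This covers the multivariate Laplace distribution ($\lambda=1$) for $p\ge4$. If $2\le\lambda\le p/2-1$, Theorem 2.1(a) shows that
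$$\frac{\|X\|^2}{(p-2)E[V]+\|X\|^2}\,X$$
is admissible and minimax.

(2) *The case $\lambda>p/2-1$.* Here $\delta_{a,a}$ is never admissible, so the restriction on $\lambda$ in Theorem 3.2 cannot be relaxed for this family.

To see this, suppose that $\delta_{a,a}=\delta_\pi$ with $\pi$ moderate and spherically symmetric. Choose $\alpha$ with $\max(0,p-2\lambda)<\alpha<2$. Then $f(x)\le C\|x\|^{-\alpha}$. Since $\alpha<p-1$, averaging over spheres gives $m(x)\le C\|x\|^{-\alpha}$ near the origin. Moreover,
$$m(x)\;x\cdot\delta_\pi(x)=\frac12\int x\cdot\theta\,\{f(x-\theta)-f(x+\theta)\}\,d\pi(\theta)\ge c\|x\|^2$$
for small $x$. This holds because the integrand is non-negative, and is at least $c(x\cdot\theta)^2$ on an annulus of positive prior mass. Hence $x\cdot\delta_\pi(x)\ge c\|x\|^{2+\alpha}$, whereas $x\cdot\delta_{a,a}(x)\le\|x\|^4/a$. This contradiction and Lemma 3.1 prove the claim.

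**Example 4.3. Other mixtures.** Theorem 3.3 gives admissible minimax estimators (1.1) for log-normal and Weibull mixing densities, and for (3.4) with any index $\lambda$.

In contrast, no estimator (1.1) is admissible when $V$ is bounded away from zero. The same is true of the Fréchet distribution $G(v)=\exp(-v^{-\alpha})$ with $\alpha>1$. This last mixture has monotone likelihood ratio and polynomial tails, just as the Student distribution does, but it violates (3.1).

## 5. Conclusions

Among variance mixtures with finite variance and monotone likelihood ratio, Stein's original family contains an admissible estimator exactly when small variances are not too rare, in the sense of (3.1). The Student distributions lie on the boundary of this condition, since their $\log G(v)$ is of exact order $-1/v$. For them, and for the other densities (3.4) with $\lambda\le p/2-1$, the admissible and the proper Bayes pairs $(a,b)$ are completely determined.

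Outside the class of Theorem 3.2, we have not found the exact admissible region, and Theorem 3.3 covers only $a<(p+\epsilon)E[V]$. We do not know whether (3.1) remains sufficient without monotone likelihood ratio. Our conditions for minimaxity are sufficient only.

## Appendix A.

**Proof of Lemma 3.1.** Let $\mathcal V$ be the vector space spanned by the Schwartz vector fields and by $\eta_0(x)=x\langle x\rangle^{-l}$. For $\eta\in\mathcal V$, put
$$T\eta(\theta)=E_\theta[(\delta_{a,b}(X)-\theta)\cdot\eta(X)]=E_\theta[V\operatorname{div}\eta(X)+\gamma(X)\cdot\eta(X)].$$

Suppose that $q$ is continuous and that $\langle x\rangle^lq(x)\to q_\infty$ at infinity. Then
$$\langle\theta\rangle^lE_\theta[V^iq(X)]\to q_\infty E[V^i],\qquad i=0,1.$$
For fixed $V$, this follows by dominated convergence from $\langle\theta\rangle\le2\langle\theta+z\rangle\langle z\rangle$. The bound (2.1) then allows integration over $V$.

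So $\langle\theta\rangle^lT\eta$ extends continuously to $\mathbb R^p\cup\{\infty\}$. Its value at infinity is $0$ for Schwartz fields, and is $\sigma^2(p-l-k)\ne0$ for $\eta_0$.

Since $l\ge2$, (2.1) also gives $E_\theta\|\eta(X)\|^2\le C\langle\theta\rangle^{-l}$. The risk of $\delta_{a,b}+t\eta$ exceeds that of $\delta_{a,b}$ by $2tT\eta+t^2E_\theta\|\eta(X)\|^2$. Admissibility therefore implies that no function $\langle\theta\rangle^lT\eta$ is strictly negative on all of $\mathbb R^p\cup\{\infty\}$.

The strictly negative functions form an open convex cone in $C(\mathbb R^p\cup\{\infty\})$. By the Hahn–Banach and Riesz theorems, some nonzero finite positive measure $\varrho$ annihilates all the functions $\langle\theta\rangle^lT\eta$. The field $\eta_0$ shows that $\varrho$ is not concentrated at infinity.

Hence $d\pi=\langle\theta\rangle^ld\varrho$, restricted to $\mathbb R^p$, is a moderate prior of order $l$. For every Schwartz field,
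$$0=\int T\eta\,d\pi=\int\eta\cdot(\gamma m-\nabla M)\,dx .$$
This gives (2.2). □

**Proof of Lemma 3.2.** We may take $\pi$ spherically symmetric. With $H$ and $K$ as in Lemma 2.1, set $Y=-(uK'+pK-aL_0H)/b$. By (2.6), $Y'=-uL_1H=L_0'H$ and
$$Y''+\frac{p-1}uY'+aL_0H=bY. \tag{A.1}$$
Equivalently, $(PY')'=bPY$, where $P(u)=u^{p-1}\exp(-a\int_1^udt/\omega_0(t))$.

Since $(PYY')'=P(Y'^2+bY^2)>0$, either $YY'<0$ everywhere or $YY'>0$ for all large $u$. In both cases $H$ eventually has constant sign.

Choose a Schwartz function $\zeta\ge0$ such that $\hat\zeta\ge0$ has compact support and $\hat\zeta(0)>0$. Positivity of $\pi$ gives $|\hat\zeta*\hat\pi|\le(2\pi)^p\int\zeta\,d\pi$. It follows that
$$\int_u^{u+1}|H|\le C\qquad(u\ge1). \tag{A.2}$$
As $L_1$ decreases, the supremum of $tL_1(t)$ on $[u,u+1]$ is at most $3\{L_0(u-1)-L_0(u)\}$ for $u\ge2$. Summing over unit intervals gives $\int_u^\infty|Y'|\le CL_0(u-1)$.

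So $Y$ has a finite limit at infinity. Integrate (A.1) against the translates of a fixed test function, and use (A.2) and $L_0(\infty)=0$. This shows that the limit is $0$, which excludes $YY'>0$. Changing signs if necessary, we have
$$Y>0,\quad Y'<0\quad\text{on }(0,\infty),\qquad Y(u)\le CL_0(u-1)\quad(u\ge2). \tag{A.3}$$

The positive function $\kappa=-Y'/Y$ satisfies
$$\kappa'=\kappa^2+\Big(\frac a{\omega_0}-\frac{p-1}u\Big)\kappa-b.$$
If $\kappa$ exceeded $\sqrt b+1$ at a large $u$, it would explode in finite time. So $\kappa$ is bounded at infinity, and (A.3) gives $L_0(u)\ge e^{-Cu}$ for large $u$. Hence (3.1) holds and $\omega_0$ is bounded. In turn, (A.3) improves to $Y\le CL_0$ for $u\ge2$.

Suppose that $b<a+\chi_G$, and choose $\tau\in(0,1)$ with $\tau^2\chi_G+a\tau>b$. At every sufficiently large $u$ where $\kappa\ge\tau\omega_0$, we have $\kappa'\ge c>0$. On the other hand, $\omega_0'\le\omega_0/u\to0$. So the inequality $\kappa\ge\tau\omega_0$ would persist once it held, and $\kappa$ would be unbounded. Therefore $\kappa<\tau\omega_0$ eventually. This gives $Y\ge cL_0^\tau$ for large $u$, contradicting $Y\le CL_0$.

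Finally, $P|Y'|$ is decreasing, and $P(u)=u^{p-1-k+o(1)}$ as $u\to0$. So $H$, which has constant sign, satisfies $|H(u)|\ge u^{k-p+o(1)}$. Take a nonzero Schwartz function $\zeta$ with $\hat\zeta\ge0$ supported in $1\le\|\xi\|\le2$. As $R\to\infty$,
$$R^{p-k-o(1)}\le\Big|\int\zeta(\theta/R)\,d\pi(\theta)\Big|\le CR^l\int\langle\theta\rangle^{-l}d\pi(\theta).$$
Hence $k\ge p-l$. □

**Proof of Lemma 3.3.** (a) Write (2.4) as $(QH')'=QBH$, with $Q=\exp(-\int_1^uA)$. A solution with $H(n)=0$ and $H'(n)<0$ is positive and decreasing on $(0,n)$. Normalize it by $H(1)^2+H'(1)^2=1$, and let $n\to\infty$ along a subsequence. The limit is a nonzero solution with $H\ge0$ and $H'\le0$. At a zero of $H'$ we would have $H''>0$, which is impossible. So $H'<0$ and $H>0$.

By (3.2), as $u\to0$ we have $L_1=\sigma^2+O(u^{2\epsilon})$, and $u^{2j}L_{j+1}=O(u^{2\epsilon})$ for $j\ge1$. Consequently,
$$\omega_1=O(u^{2\epsilon-1}),\qquad A=-\frac{p+1-k}u+O(u^{2\epsilon-1}),\qquad B=O(u^{2\epsilon-2}), \tag{A.4}$$
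and $Q\sim cu^{p+1-k}$. The functions $H$ and $D=-QH'$ are positive and decreasing. So, for $u\le1$,
$$-D'\le QB\Big(H(1)+D\int_u^1Q^{-1}\Big),\qquad -H'\le Q^{-1}\Big(D(1)+H\int_u^1QB\Big).$$

If $k\le p$, both $QB$ and $QB\int_u^1Q^{-1}$ are integrable at $0$. Gronwall's lemma gives $0<D(0+)<\infty$, which is the stated equivalent for $-H'$.

If $k>p$, both $Q^{-1}$ and $Q^{-1}\int_u^1QB$ are integrable at $0$. Gronwall's lemma gives $H(0+)<\infty$.

(b) By (a), $H(u)=O(u^{-l})$ at $0$ for some $l\in(0,p)$. Parseval's identity and Tonelli's theorem give
$$\int e^{-\|\theta\|^2/2R^2}d\pi(\theta)=c\int e^{-\|\xi\|^2/2}H(\|\xi\|/R)\,d\xi=O(R^l).$$
So $\pi$ is moderate, and it is finite when $H$ is bounded. Fubini's theorem gives $\hat\pi=H(\|\xi\|)$ on $\mathbb R^p$, and Lemma 2.1(b) applies. □

**Proof of Lemma 3.4.** If $\pi$ is finite, $\delta_{a,b}$ is the essentially unique Bayes estimator and has bounded risk, so it is admissible. In the other case we use Blyth's method, as in [5,15].

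Let the bounds on the prior density hold for $\|\theta\|\ge R_0\ge1$. Put
$$j=p-k+2\epsilon,\qquad \varphi_n(\theta)=(1+\|\theta\|^2/n^2)^{-j/2},\qquad m_n=f*(\varphi_n\pi).$$
The measures $\varphi_n\pi$ are finite, and $\|\nabla\varphi_n\|\le C\varphi_n/(n+\|\theta\|)$. Since $\delta_{a,b}=\delta_\pi$,
$$N_n(x):=\int(\delta_{a,b}(x)-\theta)f(x-\theta)\varphi_n(\theta)\,d\pi=\int(\delta_{a,b}(x)-\theta)f(x-\theta)\{\varphi_n(\theta)-\varphi_n(x)\}\,d\pi .$$

Let $\|x\|\ge2R_0$. Integration over $\|\theta-x\|\le1$ gives $m_n(x)\ge c\varphi_n(x)\|x\|^{-k}$. We claim that
$$\|N_n(x)\|\le\frac{C\varphi_n(x)\|x\|^{-k}}{n+\|x\|}. \tag{A.5}$$

On the region $\|\theta\|\ge\|x\|/2$, the prior density is at most $C\|x\|^{-k}$, and
$$|\varphi_n(\theta)-\varphi_n(x)|\le C\varphi_n(x)\frac{\|x-\theta\|}{n+\|x\|}.$$
Since $f$ has a second moment, this region contributes at most the right side of (A.5).

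On the region $\|\theta\|<\|x\|/2$, we use the bound $f(z)\le C\|z\|^{-p-2-2\epsilon}$, which follows from (3.2), together with
$$0\le\varphi_n(\theta)-\varphi_n(x)\le\frac{C\|x\|}{n+\|x\|}\varphi_n(\theta)\le\frac{C\|x\|^{1+j}}{n+\|x\|}\varphi_n(x)\langle\theta\rangle^{-j}.$$
As $\int\langle\theta\rangle^{-j}d\pi<\infty$ and $j-p-2\epsilon=-k$, the claim follows.

For $\|x\|\le2R_0$, we have $\|N_n\|\le C(m_1+1)/n$ and $m_n\ge m_1\ge c$. Thus $\|N_n\|^2/m_n\le Cm_1/n^2$ there.

These bounds, with $k\ge p-2$ and $j\ge2\epsilon$, give
$$\sup_n\int\frac{\|N_n\|^2}{m_n}\,dx<\infty,\qquad \int_{\|x\|\le R}\frac{\|N_n\|^2}{m_n}\,dx\to0\quad\text{for each }R. \tag{A.6}$$

Suppose now that the risk of $\delta_{a,b}+\eta$ nowhere exceeds that of $\delta_{a,b}$. Then $E_\theta\|\eta(X)\|^2$ is bounded. Integrating the risk difference against $\varphi_n\pi$ gives
$$\int\|\eta\|^2m_n\le2\int\|\eta\|\,\|N_n\|.$$
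By Schwarz's inequality, (A.6) and monotone convergence, $\int\|\eta\|^2m<\infty$. Splitting the right side at $\|x\|=R$ and letting $n\to\infty$, we obtain
$$\int\|\eta\|^2m\le C\Big(\int_{\|x\|>R}\|\eta\|^2m\Big)^{1/2}.$$
Letting $R\to\infty$ shows that $\eta=0$ almost everywhere. □

**Proof of Lemma 3.5.** In this proof no constant depends on $b$. By (3.3), $B\ge b-a+\omega_1(p/u-\omega_1)$. Now $u\omega_1\to0$ as $u\to0$, and $\omega_1$ is bounded away from the origin by (3.1) and (3.3). So $B>0$ for large $b$.

Put
$$d=p+1-k>1-\epsilon,\qquad\tilde A=A+d/u,\qquad\Lambda=\omega_0+1/u,\qquad\mathcal E=1+u^{2\epsilon-2}.$$
We first show that, for each $i\ge0$,
$$|\tilde A^{(i)}|\le C\mathcal E\Lambda^{i-1},\qquad|(B-b)^{(i)}|\le C\mathcal E\Lambda^i. \tag{A.7}$$

By (2.3) and (3.3), every monomial $N$ in $u^{\pm1}$ and the $\omega_j^{\pm1}$ satisfies $|N^{(i)}|\le C\Lambda^i|N|$. The monomials in $B-b$ are $O(\mathcal E)$, which gives the second bound.

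For $u\ge1$, (3.3) gives $\omega_0\ge c/u$. So $\Lambda$ is bounded and comparable to $\omega_0$, and each monomial in $\tilde A=2\omega_1+a/\omega_0-k/u$ is $O(1/\Lambda)$.

For $u\le1$, $\Lambda$ is comparable to $1/u$, and
$$\tilde A=2\omega_1+\frac au\Big(\frac u{\omega_0}-\frac1{\sigma^2}\Big),\qquad\Big(\frac u{\omega_0}\Big)'=\frac{u\omega_1}{\omega_0}-u .$$
The monomials $\omega_1$, $u\omega_1/\omega_0$ and $u$ are all $O(u^{2\epsilon-1})$ by (A.4). This proves (A.7).

Now put $H_j=(-1)^jH^{(j)}$, and
$$e(u)=\Big(\frac u{1+u}\Big)^\epsilon,\qquad\Lambda_0=\frac{e\Lambda}4,\qquad\Lambda_j=\frac\Lambda4\quad(j\ge1).$$
We prove by induction that, for large $b$,
$$H_{j+1}\ge\Lambda_jH_j>0,\qquad0\le j\le n. \tag{A.8}$$
This implies the lemma, since $\int^\infty\Lambda_0=\infty$ forces $H(\infty)=0$.

Assume (A.8) for the indices below $j$. Then $H_j>0$, and $H_{j-i}\le C\Lambda^{-i}H_j/e$ for $1\le i\le j$. Differentiating (2.4) $j$ times gives
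$$H_{j+2}+AH_{j+1}=\sum_{i=1}^j\binom ji(-1)^{i-1}A^{(i)}H_{j+1-i}+\sum_{i=0}^j\binom ji(-1)^iB^{(i)}H_{j-i}.$$
The part $-d/u$ of $A$ contributes only non-negative terms to the first sum, one of which is $jd\,u^{-2}H_j$ when $j\ge1$. By (A.7), the ratio $\rho=H_{j+1}/H_j$ therefore satisfies
$$\rho'\le\rho^2+A\rho+S_j-b, \tag{A.9}$$
where $S_0=C\mathcal E$, and $S_j=C\mathcal E/e-d/u^2$ for $j\ge1$.

Consider the function $\Lambda_j^2+A\Lambda_j+S_j-\Lambda_j'$, which does not depend on $b$. On $[1,\infty)$ each of its four terms is bounded. As $u\to0$, it is asymptotic to
$$\frac{1-\epsilon-d}4\,u^{\epsilon-2}\quad(j=0),\qquad\Big(\frac5{16}-\frac{5d}4\Big)u^{-2}\quad(j\ge1).$$
Both expressions are negative, because $d>1-\epsilon\ge1/2$. So this function is bounded above on $(0,\infty)$. For large $b$, (A.9) now gives two facts:

- $\rho'<\Lambda_j'$ wherever $\rho=\Lambda_j$;
- $\rho'\le-1$ wherever $u\ge1$ and $0\le\rho\le\Lambda_j$.

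If $\rho<\Lambda_j$ at some point, the first fact shows that this inequality persists. The second shows that $\rho$ then becomes negative and stays negative. For $j=0$, this contradicts $H'<0$. For $j\ge1$, it makes $H_j$ eventually increasing, so that $H_{j-1}\to-\infty$, again a contradiction. Hence $\rho\ge\Lambda_j$, which is (A.8). □
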